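# Minimal generalized Jacobians of vector-valued functions associated with second-order cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbb R\to\mathbb R$ be locally Lipschitz, and let $f^{\rm soc}$ be the associated function for the second-order cone in $\mathbb R^n$, $n\ge3$. At points on the axis of the cone, Chen, Chen and Tseng gave an outer estimate for the generalized Jacobian of $f^{\rm soc}$ and showed that it can be strict. We determine how much smaller the Clarke Jacobian can be. When the Clarke subdifferential of $f$ at the point is a prescribed nondegenerate interval, the minimal Clarke Jacobians form an explicit two-parameter family. We deduce that the outer estimate is in no direction more than $1+2\sqrt2$ times as wide as the Clarke Jacobian, and that this constant is attained for every $n\ge3$. For matrix-valued functions at a multiple of the $r\times r$ identity there is no such constant. The worst-case factor is of order $\sqrt r$ for the corresponding estimate, and of order $\log r$ for the best estimate that depends only on the subdifferential.

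## 1. Introduction

Let $\mathcal K^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x_2\|\le x_1\}$ be the second-order cone. Write $x=(x_1,x_2)$ with $x_2=\|x_2\|w$ and $\|w\|=1$. The spectral values of $x$ are $\lambda_1=x_1-\|x_2\|$ and $\lambda_2=x_1+\|x_2\|$, and a function $f:\mathbb R\to\mathbb R$ induces the function
$$f^{\rm soc}(x)=\tfrac12f(\lambda_1)(1,-w)+\tfrac12f(\lambda_2)(1,w).$$
Such functions underlie smoothing and nonsmooth Newton methods for the second-order-cone complementarity problem (SOCCP) [8].

Chen, Chen and Tseng [3] proved that $f^{\rm soc}$ inherits the main continuity and differentiability properties of $f$. For $z=(p,a,q)\in\mathbb R^3$, put
$$V(z;w):=\begin{bmatrix}b&cw^T\\ cw&aI+(b-a)ww^T\end{bmatrix},\qquad b=\frac{p+q}2,\quad c=\frac{q-p}2 .$$
This matrix has eigenvalues $p$, $q$ and $a$, the last with multiplicity $n-2$. By [3, Prop. 4], $f^{\rm soc}$ is differentiable at $x$ exactly when $f$ is differentiable at $\lambda_1$ and $\lambda_2$, and then
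$$\nabla f^{\rm soc}(x)=V\big(f'(\lambda_1),f[\lambda_1,\lambda_2],f'(\lambda_2);w\big).\tag{1}$$
Here $f[s,t]=(f(t)-f(s))/(t-s)$ and $f[s,s]=f'(s)$.

For locally Lipschitz $f$, Lemma 4 of [3] computes $\partial_Bf^{\rm soc}(x)$ when $x_2\ne0$. On the axis $x_2=0$ it gives only the inclusion
$$\partial_Bf^{\rm soc}(x)\subseteq\{V(p,a,q;w)\mid p,q\in\partial_Bf(x_1),\ a\in\partial f(x_1),\ \|w\|=1\}.\tag{2}$$
Lemmas 5 and 6 of [3] examine a class containing $\max\{0,\xi\}$ and the function $\xi^2\sin(1/\xi)$. For these two functions the inclusion is strict, and the two Jacobians look very different. This leaves open how much (2) can lose.

Exact formulas are known for the projections onto the semidefinite cone [12] and onto symmetric cones [10]. For general spectral operators there is a formula under directional differentiability together with strict differentiability of the remainder [7]. Arbitrary locally Lipschitz functions are treated by means of inclusions [4, 11]. To our knowledge, the only inner estimate on the axis available for arbitrary $f$ is the segment $\partial f(x_1)I$. Any stronger one must use the special form of $f^{\rm soc}$, since every compact convex set of matrices is the Clarke Jacobian of some Lipschitz mapping [2].

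In this paper we find the optimal inner estimate. For $n\ge3$ and a prescribed nondegenerate interval $\partial f(x_1)$, we list all Clarke Jacobians on the axis that are minimal under inclusion (Prop. 1). We deduce that, for every locally Lipschitz $f$, no outer estimate can be narrower than (2) in any direction by more than the factor
$$\kappa_*:=1+2\sqrt2 ,$$
and we construct a function for which this factor is attained (Prop. 2). If one asks instead that the Jacobian contain a scaled translate of the estimate, the worst-case factor is of order $n$ (Prop. 3).

Many results in [3] were derived from their matrix counterparts. This is not possible for Prop. 2. At a multiple of the $r\times r$ identity, the worst-case factors for widths are of order $\sqrt r$ and $\log r$, as described in the abstract, and the factor for translates is of order $r^2$ (Prop. 4). The logarithmic gap already occurs between $\max\{0,\xi\}$ and a normalization of $\xi^2\sin(1/\xi)$.

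In what follows, $\mathcal S^n$ is the space of symmetric $n\times n$ matrices with the trace inner product, and $\mathcal O$ is the orthogonal group. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $e=(1,0)$ and $\hat w=(0,w)$. The indicator vector of an index set $S$ is $\mathbf 1_S$, and $\mathbf 1$ is the all-ones vector. Entrywise products are denoted by $\circ$ and expectations by $\mathbb E$.

## 2. Basic properties

For a locally Lipschitz mapping $F$, let $D_F$ be the set of points where $F$ is differentiable. Then $\partial_BF(x)$ is the set of cluster points of $\nabla F(y)$ as $y\to x$ in $D_F$, and the Clarke Jacobian $\partial F(x)$ is its convex hull.

We compare compact convex sets $A$ and $B$ through
$$\omega(A,B):=\inf\{\kappa>0\mid B-B\subseteq\kappa(A-A)\},$$
$$\gamma(A,B):=\inf\{\kappa>0\mid A\text{ contains a translate of }B/\kappa\}.$$
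The *width* of a set with respect to a linear functional is the length of its image. By separation, $\omega(A,B)$ is the least $\kappa$ such that every width of $B$ is at most $\kappa$ times the corresponding width of $A$.

Let $x=(x_1,0)$ and $\partial f(x_1)=[\alpha,\beta]$. If $\alpha=\beta$, both sides of (2) equal $\{\alpha I\}$. Otherwise, replace $f$ by
$$\xi\mapsto\frac{f(x_1+\xi)-f(x_1)-\alpha\xi}{\beta-\alpha}.$$
This moves $x$ to $0$ and applies $V\mapsto(V-\alpha I)/(\beta-\alpha)$ to both sides of (2). So it suffices to study $x=0$ and the class
$$\mathcal F:=\{f\mid f\text{ is locally Lipschitz},\ f(0)=0,\ \partial f(0)=[0,1]\}.$$

For $f\in\mathcal F$, let $T(f)$ be the set of cluster points of $(f'(s),f[s,t],f'(t))$ as $s,t\to0$ in $D_f$. It is a compact subset of $[0,1]^3$. It is also *symmetric*, meaning invariant under $(p,a,q)\mapsto(q,a,p)$. For $Z\subseteq\mathbb R^3$, put
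$$\mathcal V(Z):=\operatorname{conv}\{V(z;w)\mid z\in Z,\ \|w\|=1\}.$$
Any $s\le t$ and any unit vector $w$ are the spectral data of a point, and $V(p,a,q;w)=V(q,a,p;-w)$. Hence (1) gives
$$\partial f^{\rm soc}(0)=\mathcal V(T(f)).$$
Since $0,1\in\partial_Bf(0)$, the convex hull of the right side of (2) is $\mathcal G:=\mathcal V([0,1]^3)$.

From now on $n\ge3$, except in Sec. 6. We use the following linear functionals on $\mathcal S^n$:
$$b(V):=V_{11},\qquad a(V):=\frac{\operatorname{tr}V-2V_{11}}{n-2}.$$
At $V(z;w)$ they take the values $b$ and $a$.

**Lemma 1.** *For compact symmetric sets $Z,Z'\subseteq\mathbb R^3$, we have $\mathcal V(Z)\subseteq\mathcal V(Z')$ if and only if $\operatorname{conv}Z\subseteq\operatorname{conv}Z'$.*

*Proof.* The "if" direction holds because $V(z;w)$ is linear in $z$. For the converse, fix a unit vector $w$ and define the linear mapping
$$\pi(V):=\big(b(V)-\hat w^TVe,\ a(V),\ b(V)+\hat w^TVe\big).$$
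Then $\pi(V(z;w'))=(b-c\,w^Tw',\,a,\,b+c\,w^Tw')$. This point lies between $(p,a,q)$ and $(q,a,p)$, and it equals $z$ when $w'=w$. So $\pi(\mathcal V(Z))=\operatorname{conv}Z$, and likewise for $Z'$. $\square$

## 3. Minimal generalized Jacobians

For $0\le\mu\le\nu\le1$, let $M_{\mu,\nu}\subseteq[0,1]^3$ be the convex hull of the points $(0,0,0)$ and $(1,1,1)$ and the two sets
$$\{(p,\mu,q)\in[0,1]^3\mid\min\{p,q\}\le\mu\},\qquad\{(p,\nu,q)\in[0,1]^3\mid\max\{p,q\}\ge\nu\}.$$
We first show that one of these polytopes is always present. No directional differentiability is assumed.

**Lemma 2.** *For any $f\in\mathcal F$ there exist $0\le\mu\le\nu\le1$ with $M_{\mu,\nu}\subseteq\operatorname{conv}T(f)$. If $f$ is differentiable at $0$, we can take $\mu=\nu=f'(0)$.*

*Proof.* Let $E\subseteq[0,1]^2$ be the compact set of cluster points of $(f(t)/t,f'(t))$ as $t\to0$ in $D_f\setminus\{0\}$. Let $E_2$ be its projection on the second coordinate. If $f'(0)$ exists, it is a limit of means of $f'$. So in all cases $\operatorname{conv}E_2=\partial f(0)$, and $0,1\in E_2$. Taking $s=t$ shows that $(0,0,0)$ and $(1,1,1)$ belong to $T(f)$.

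Let $p\in E_2$, and let $(a,q)\in E$ be attained along $t_k\to0$. Choose $s_k\in D_f$ with $|s_k|<|t_k|$ and so close to $0$ that
$$|f'(s_k)-p|\le1/k,\qquad|f[s_k,t_k]-f(t_k)/t_k|\le1/k.$$
This shows $(p,a,q)\in T(f)$. Taking convex hulls, we obtain
$$[0,1]\times\operatorname{conv}E\subseteq\operatorname{conv}T(f).\tag{3}$$

Next we claim that $(a,a)\in\operatorname{conv}E$ whenever $(a,q)\in E$. By convexity, it suffices to prove this for the largest and smallest such $a$. The two arguments are the same, so let $\bar a$ be the largest. It is attained from one side of $0$, say along $t=\varsigma\exp(-\tau)$ with $\varsigma\in\{-1,1\}$ and $\tau\to\infty$. The function $\zeta(\tau):=f(t)/t$ is locally Lipschitz and bounded for large $\tau$, and
$$\zeta'(\tau)=\zeta(\tau)-f'(t)\quad\text{a.e.}$$

Suppose $(\bar a,\bar a)\notin\operatorname{conv}E$. Then the compact set $\{q\mid(\bar a,q)\in E\}$ lies strictly on one side of $\bar a$. By compactness there are $\varepsilon>0$ and $\tau_0$ such that, on the open set
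$$U:=\{\tau>\tau_0\mid\zeta(\tau)>\bar a-\varepsilon\},$$
either $\zeta'\ge\varepsilon$ a.e. or $\zeta'\le-\varepsilon$ a.e. The set $U$ is unbounded. It has no unbounded component, because $\zeta$ is bounded. Hence it has a bounded component whose left endpoint exceeds $\tau_0$. On that component $\zeta$ is strictly monotone, yet it equals $\bar a-\varepsilon$ at both endpoints. This contradiction proves the claim.

Now choose $(\mu,0),(\nu,1)\in E$. If $f$ is differentiable at $0$, then $\mu=\nu=f'(0)$. By (3) and the claim, the symmetric set $\operatorname{conv}T(f)$ contains
$$[0,1]\times\{\mu\}\times[0,\mu]\qquad\text{and}\qquad[0,1]\times\{\nu\}\times[\nu,1].$$
If $\mu\le\nu$, it therefore contains $M_{\mu,\nu}$. If $\mu>\nu$, it also contains $(0,\nu,0)$, which lies between $(0,0,0)$ and $(0,\mu,0)$. It then contains the square $[0,1]\times\{\nu\}\times[0,1]$, and hence $M_{\nu,\nu}$. $\square$

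To show that nothing more is forced, we use a derivative made of narrow logarithmic peaks. For $k\ge1$, let $J_k:=(2^{-k},2^{1-k}]$ and
$$\psi_k(y):=\min\{1,\ k^{-1}\log(1/|y|)\}\quad(|y|\le1),$$
with $\psi_k(0)=1$. Put $\varphi(t):=\psi_k(2^{k+1}t-3)$ for $t\in J_k$, and $\varphi:=0$ outside $(0,1]$. Then $\varphi$ is continuous away from $0$. It equals $0$ at the ends of each $J_k$ and $1$ at the midpoint. Define
$$h(t):=\int_0^t\varphi,\qquad m(s,t):=\begin{cases}\min\{\varphi(s),\varphi(t)\}&\text{if $s,t$ lie in the same }J_k,\\0&\text{otherwise.}\end{cases}$$

**Lemma 3.** *The function $h$ is differentiable on $\mathbb R$ with $h'=\varphi$, and for all $k\ge1$,*
$$0\le h[s,t]-m(s,t)\le2/k\qquad\text{whenever }s,t\le2^{1-k}.$$

*Proof.* Let $|y|\le|y'|\le1$ and $y\ne y'$. For $\eta$ between $y$ and $y'$,
$$0\le\psi_j(\eta)-\psi_j(y')\le j^{-1}\log(|y'|/|\eta|).$$
The mean of $\log(|y'|/|\eta|)$ over this interval is at most $1$ if $yy'\ge0$, and at most $2$ otherwise. So for distinct $s,t$ in the closure of $J_j$, the mean of $\varphi$ between them exceeds $\min\{\varphi(s),\varphi(t)\}$ by an amount in $[0,2/j]$. This settles the case of distinct points in the same $J_j$.

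For any other pair $s<t$, cut $[s,t]$ at $0$ and at the points $2^{-j}$. Each piece either lies in $(-\infty,0]$, or lies in the closure of some $J_j$ with $j\ge k$ and has an endpoint where $\varphi=0$. So the mean of $\varphi$ over each piece is at most $2/k$, and therefore $0\le h[s,t]\le2/k$.

Taking $s=0$ gives $h'(0)=0$. Thus $h'=\varphi$ everywhere, which also settles the case $s=t$. $\square$

For $0\le\mu\le\nu\le1$, define
$$f_{\mu,\nu}(t):=\begin{cases}\nu t+(1-\nu)h(t)&\text{if }t\ge0,\\ \mu t+\mu h(-t)&\text{if }t\le0.\end{cases}$$
This function belongs to $\mathcal F$ and is continuously differentiable away from $0$. Its left and right derivatives at $0$ are $\mu$ and $\nu$. Note that $f_{0,0}=h$ and $f_{0,1}=\max\{0,\cdot\}$.

**Proposition 1.** *For any $n\ge3$, the following results hold:*

*(a) For every $f\in\mathcal F$, the set $\partial f^{\rm soc}(0)$ contains $\mathcal V(M_{\mu,\nu})$ for some $0\le\mu\le\nu\le1$.*

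*(b) For all $0\le\mu\le\nu\le1$, we have $\partial f_{\mu,\nu}^{\rm soc}(0)=\mathcal V(M_{\mu,\nu})$.*

*(c) If $\mathcal V(M_{\mu',\nu'})\subseteq\mathcal V(M_{\mu,\nu})$, then $(\mu',\nu')=(\mu,\nu)$.*

*Thus the sets $\mathcal V(M_{\mu,\nu})$ are exactly the minimal members of $\{\partial f^{\rm soc}(0)\mid f\in\mathcal F\}$.*

*Proof.* (a) follows from Lemma 2.

(c) The polytope $M_{\mu,\nu}$ meets a face of the unit cube in the convex hull of those generating points that lie in the face. So it meets the edges $\{p=q=0\}$, $\{p=1,q=0\}$ and $\{p=q=1\}$ in the ranges $a\in[0,\mu]$, $a\in[\mu,\nu]$ and $a\in[\nu,1]$, respectively. By Lemma 1, the assumed inclusion gives $\mu'\le\mu$, $\nu'\ge\nu$ and $[\mu',\nu']\subseteq[\mu,\nu]$. Hence the pairs are equal.

(b) Let $f=f_{\mu,\nu}$. By (a) and (c), it suffices to show that $T(f)\subseteq M_{\mu,\nu}$. Take $(p,a,q)\in T(f)$. By symmetry and passage to a subsequence, we may assume that the defining pairs $(s,t)$ all fall into one of three cases.

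If $s,t\ge0$, then $p,q\in[\nu,1]$, and Lemma 3 gives $a=\nu$ or $a=\min\{p,q\}$. In the first case the triple is a generating point. In the second, it lies on a segment from $(1,1,1)$ to a point of $[\nu,1]\times\{\nu\}\times[\nu,1]$.

If $s,t\le0$, then similarly $p,q\in[0,\mu]$, and $a=\mu$ or $a=\max\{p,q\}$. The triple lies on a segment from $(0,0,0)$ to a point of $[0,\mu]\times\{\mu\}\times[0,\mu]$.

If $s<0<t$, then $p\le\mu$ and $q\ge\nu$. Also $f[s,t]$ is a convex combination of $f(s)/s$ and $f(t)/t$, so $a\in[\mu,\nu]$. The triple lies between the generating points $(p,\mu,q)$ and $(p,\nu,q)$. $\square$

## 4. Tightness of the outer estimate

By a *cube of side $\sigma$* we mean a set $J\times J'\times J$, where $J$ and $J'$ are closed intervals of length $\sigma$. The constant $\kappa_*$ comes from the following lemma.

**Lemma 4.** *Every $M_{\mu,\nu}$ contains a cube of side $1/\kappa_*$. If $\mu=\nu$, it contains a cube of side $1/3$.*

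*Proof.* Put $d:=\nu-\mu$ and $Q(a):=\{(p,q)\mid(p,a,q)\in M_{\mu,\nu}\}$. By convexity, it suffices to find a square $J\times J$ of side $\sigma$ contained in two slices $Q(a)$ and $Q(a+\sigma)$. From the definition of $M_{\mu,\nu}$,
$$[0,\tfrac{1+\mu}2]^2\subseteq Q(\mu),\qquad[\tfrac\nu2,1]^2\subseteq Q(\nu),\qquad tQ(a)\subseteq Q(ta)\quad(0\le t\le1).$$
We give three constructions.

(i) Let $\sigma=\mu/(1+\nu)$, so that $\mu-\sigma=\sigma\nu$. The slice $Q(\sigma\nu)$ contains $\sigma Q(\nu)$, and hence $(\sigma,\sigma)$, $(\sigma,0)$ and $(0,\sigma)$. It contains $(0,0)$ because $\sigma\nu\le\mu$. So $[0,\sigma]^2$ lies in both $Q(\mu-\sigma)$ and $Q(\mu)$.

(ii) Suppose $d\le1/3$, and let $\sigma=\nu/(1+3\mu)$. Then $3\sigma\le1$ and $\nu-\sigma=3\sigma\mu$, so
$$Q(\nu-\sigma)\supseteq3\sigma\,[0,\tfrac{1+\mu}2]^2=[0,\tfrac\nu2+\sigma]^2.$$
So $[\frac\nu2,\frac\nu2+\sigma]^2$ lies in both $Q(\nu-\sigma)$ and $Q(\nu)$.

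(iii) Suppose $d\ge1/3$, and let $\mu\le a\le\nu$. The point $(1,a,a)$ lies between $(1,\mu,\mu)$ and $(1,1,1)$. The point $(0,a,a)$ lies between $(0,0,0)$ and $(0,\nu,\nu)$. So $Q(a)$ contains $(1,a)$, $(a,1)$, $(0,a)$ and $(a,0)$. Taking midpoints shows that it contains $[\frac a2,\frac{1+a}2]^2$. Hence $Q(\mu)$ and $Q(\mu+\frac13)$ share a square of side $1/3$.

It remains to treat $d\le1/3$. The reflection $z\mapsto(1,1,1)-z$ maps $M_{\mu,\nu}$ onto $M_{1-\nu,1-\mu}$. So (i) and (ii) also give cubes of sides $(1-\nu)/(2-\mu)$ and $(1-\mu)/(4-3\nu)$. The larger of two fractions with positive denominators is at least their mediant. We therefore obtain cubes of sides at least
$$\frac{\mu+(1-\nu)}{(1+\nu)+(2-\mu)}=\frac{1-d}{3+d}\qquad\text{and}\qquad\frac{\nu+(1-\mu)}{(1+3\mu)+(4-3\nu)}=\frac{1+d}{5-3d}.$$
The first expression decreases in $d$ and the second increases. Both equal $1/\kappa_*$ at $d=3-2\sqrt2$, and the first equals $1/3$ at $d=0$. $\square$

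**Proposition 2.** *For any $n\ge3$, the following results hold:*

*(a) For every $f\in\mathcal F$, we have $\omega(\partial f^{\rm soc}(0),\mathcal G)\le1+2\sqrt2$. Equality holds for $f=f_{\mu,\nu}$ with $\mu=\sqrt2-1$ and $\nu=2-\sqrt2$.*

*(b) If $f\in\mathcal F$ is differentiable at $0$, then $\omega(\partial f^{\rm soc}(0),\mathcal G)\le3$. Equality holds for $f=f_{1/2,1/2}$.*

*(c) There is a $g\in\mathcal F$ with $\partial g^{\rm soc}(0)=\mathcal G$. Hence no outer estimate that depends only on $\partial f(0)$ has a smaller constant than the one in (a).*

*Proof.* Suppose $\operatorname{conv}T(f)$ contains a cube of side $\sigma$. Subtracting matrices $V(z;w)$ with the same $w$, we find
$$\partial f^{\rm soc}(0)-\partial f^{\rm soc}(0)\supseteq\sigma\,\mathcal V([-1,1]^3)=\sigma(\mathcal G-\mathcal G).$$
The last equality holds because $\mathcal G=\frac12I+\frac12\mathcal V([-1,1]^3)$. So Lemmas 2 and 4 give the inequalities in (a) and (b).

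For the equalities, let $\mu+\nu=1$ with $\sqrt2-1\le\mu\le1/2$, and consider the functional $a-\nu b$ on $M_{\mu,\nu}$. It equals $0$ at $(0,0,0)$ and $\mu$ at $(1,1,1)$. At the generating points of level $\mu$ we have $0\le b\le(1+\mu)/2$, so
$$0\le\mu-\frac{1-\mu^2}2\le a-\nu b\le\mu .$$
The reflection $z\mapsto(1,1,1)-z$ replaces $a-\nu b$ by $\mu-(a-\nu b)$, so the same bounds hold at level $\nu$.

By Prop. 1(b), the width of $\partial f_{\mu,\nu}^{\rm soc}(0)$ with respect to $a(V)-\nu b(V)$ is therefore $\mu$. The corresponding width of $\mathcal G$ is $1+\nu$. The ratio $(1+\nu)/\mu$ equals $1+2\sqrt2$ at $\mu=\sqrt2-1$, and it equals $3$ at $\mu=1/2$.

(c) Let $g(0)=0$, let $g'=1$ on the intervals $(1/(2k+1)!,\,1/(2k)!)$, $k\ge1$, and let $g'=0$ elsewhere. At $t=1/j!$, the quotient $g(t)/t$ is within $1/(j+1)$ of the slope immediately to the left of $t$. Taking points just to the left and just to the right of $1/j!$, we see that the set $E$ of Lemma 2 contains $\{0,1\}^2$. By (3), $\operatorname{conv}T(g)=[0,1]^3$. $\square$

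The next result shows that widths cannot be replaced by translates in Prop. 2 without a loss that grows with $n$.

**Proposition 3.** *For any $n\ge3$,*
$$n\le\sup_{f\in\mathcal F}\gamma(\partial f^{\rm soc}(0),\mathcal G)\le\kappa_*(n-1).$$

*Proof.* By Lemmas 2 and 4, $\operatorname{conv}T(f)$ contains $z_0+[0,1/\kappa_*]^3$ for some $z_0=(b_0,a_0,b_0)$. Extend a unit vector $w=w_1$ to an orthonormal basis $w_1,\dots,w_{n-1}$. The average $C$ of the matrices
$$V(z_0;w_i)=a_0I+(b_0-a_0)(ee^T+\hat w_i\hat w_i^T)$$
does not depend on $w$. Let $z\in[0,1]^3$, and replace $z_0$ by $z_0+z/\kappa_*$ in the first term of this average. This gives
$$C+\frac{V(z;w)}{\kappa_*(n-1)}\in\partial f^{\rm soc}(0),$$
which proves the upper bound.

For the lower bound, take $f=h$. On $M_{0,0}$ we have $a\le\min\{p,q\}$. So every $V\in\partial h^{\rm soc}(0)$ satisfies $V\succeq a(V)I$ and $b(V)-a(V)\le1$. Suppose $C+\theta\mathcal G\subseteq\partial h^{\rm soc}(0)$.

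The first inequality, applied to $C+\theta V(0,1,0;w_i)$, gives $\hat w_i^TC\hat w_i-a(C)\ge\theta$. Summing over $i$ yields $b(C)-a(C)\ge(n-1)\theta$. The second inequality, applied to $C+\theta V(1,0,1;w)$, gives $b(C)-a(C)+\theta\le1$. Hence $\theta\le1/n$. $\square$

## 5. Results for matrix-valued functions

Let $r\ge2$. For $X=P\operatorname{diag}[\lambda_1,\dots,\lambda_r]P^T$ with $P\in\mathcal O$, put $f^{\rm mat}(X)=P\operatorname{diag}[f(\lambda_1),\dots,f(\lambda_r)]P^T$. For $\Omega\in\mathcal S^r$, define a linear mapping on $\mathcal S^r$ by
$$\Phi(P,\Omega)H:=P\big(\Omega\circ(P^THP)\big)P^T.$$
By [4, Prop. 4.3], $f^{\rm mat}$ is differentiable at $X$ exactly when all $\lambda_i\in D_f$. Its derivative is then $\Phi(P,\Omega)$ with $\Omega_{ij}=f[\lambda_i,\lambda_j]$. For $f\in\mathcal F$, let $L(f)$ be the set of cluster points of these matrices $\Omega$ as all $\lambda_i\to0$ in $D_f$. Then
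$$\partial f^{\rm mat}(0)=\operatorname{conv}\{\Phi(P,\Omega)\mid P\in\mathcal O,\ \Omega\in L(f)\}.$$

The analog of $\mathcal G$, obtained from the estimate in [4, Sec. 4], is
$$\mathcal G_r:=\operatorname{conv}\{\Phi(P,\Omega)\mid P\in\mathcal O,\ \Omega\in\mathcal S^r,\ 0\le\Omega_{ij}\le1\}.$$
The smallest closed convex estimate valid for all of $\mathcal F$ is the closed convex hull $\mathcal G_r^*$ of the sets $\partial g^{\rm mat}(0)$, $g\in\mathcal F$. Clearly $\mathcal G_r^*\subseteq\mathcal G_r$.

For $S\subseteq\{1,\dots,r\}$ and $z=(p,a,q)$, let $\Omega_S(z)$ have entries $p$ on $S\times S$, entries $q$ on $S^c\times S^c$, and entries $a$ elsewhere. Using eigenvalues that take only two values, we obtain
$$\Phi(P,\Omega_S(z))\in\partial f^{\rm mat}(0)\qquad\forall z\in\operatorname{conv}T(f).\tag{4}$$
This lets us apply Lemmas 2 and 4 to matrices.

Let $\|\Omega\|_{\rm m}:=\max\{\|\Omega\circ H\|\mid H\in\mathbb R^{r\times r},\ \|H\|\le1\}$. We need three published results.

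- **(R1)** [14, Sec. 3] We have $\|\Omega\|_{\rm m}\le1$ if and only if $\Omega_{ij}=\langle x_i,y_j\rangle$ for vectors in the unit ball of a real Hilbert space. By Grothendieck's theorem, such an $\Omega$ lies in $K_G\operatorname{conv}\{xy^T\mid x,y\in\{\pm1\}^r\}$, where $K_G<1.783$.
- **(R2)** [1, (1.2)] There is an absolute constant $C_0$ such that $\|g(X)-g(Y)\|\le C_0(1+\log r)\operatorname{Lip}(g)\|X-Y\|$ for all Lipschitz $g$ and all self-adjoint $X,Y$ such that $X$ has at most $r$ distinct eigenvalues.
- **(R3)** [13, Sec. 9.1] A polynomial $u$ of degree at most $2$ in independent uniform signs satisfies $\|u\|_{L^4}\le3\|u\|_{L^2}$. By Hölder's inequality, $\|u\|_{L^2}\le9\|u\|_{L^1}$.

**Lemma 5.** *Let $f\in\mathcal F$ and $A=\partial f^{\rm mat}(0)$. If $\Omega\in\mathcal S^r$ and $\|\Omega\|_{\rm m}\le1$, then $\Phi(P,\Omega)\in70(A-A)$ for all $P\in\mathcal O$.*

*Proof.* By (4) and Lemmas 2 and 4, we have $\pm\Phi(P,\mathbf 1_S\mathbf 1_S^T)\in\kappa_*(A-A)$ for every $S$. For sign vectors $x,y$,
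$$\tfrac12(xy^T+yx^T)=uu^T-vv^T,\qquad u=\tfrac12(x+y),\quad v=\tfrac12(x-y).$$
Each of $u$ and $v$ has the form $\mathbf 1_S-\mathbf 1_{S'}$ with $S,S'$ disjoint, and
$$(\mathbf 1_S-\mathbf 1_{S'})(\mathbf 1_S-\mathbf 1_{S'})^T=2\,\mathbf 1_S\mathbf 1_S^T+2\,\mathbf 1_{S'}\mathbf 1_{S'}^T-\mathbf 1_{S\cup S'}\mathbf 1_{S\cup S'}^T.$$
So (R1) gives $\Phi(P,\Omega)\in10K_G\kappa_*(A-A)$, and $10K_G\kappa_*<70$. $\square$

For translates we need a way to average over bases while keeping substantial weight on a given one. Write $\Delta_P:=\Phi(P,I)$.

**Lemma 6.** *There are $\varepsilon\ge3/(10r)$ and a mapping $\bar\Delta$ such that, for every $P\in\mathcal O$, $\bar\Delta$ is a convex combination of mappings $\Delta_Q$, $Q\in\mathcal O$, in which $\Delta_P$ has weight at least $\varepsilon$.*

*Proof.* If $Q$ has columns $q_i$, then $\langle H,\Delta_QH'\rangle=\sum_i(q_i^THq_i)(q_i^TH'q_i)$. So $\Delta_Q$ is a linear function of the quartic form $F_Q(y):=\sum_i(q_i^Ty)^4$. Put $\rho(Q):=r^{-1}\sum_{i,j}Q_{ij}^4$. For a uniformly random signed permutation matrix $R$,
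$$\mathbb E\,F_{RQ}(y)=\rho(Q)\sum_jy_j^4+\frac{6(1-\rho(Q))}{r-1}\sum_{j<k}y_j^2y_k^2.$$
The right side is affine in $\rho(Q)$. At the value $3/(r+2)$ it equals $3\|y\|^4/(r+2)$.

We have $\rho(I)=1$. Let $Q$ be the orthogonal Hartley matrix,
$$Q_{jk}=r^{-1/2}\big(\cos(2\pi jk/r)+\sin(2\pi jk/r)\big),\qquad0\le j,k<r.$$
Then $r^2Q_{jk}^4=\frac32+2\sin(4\pi jk/r)-\frac12\cos(8\pi jk/r)$. Summing gives $\rho(Q)\le3/(2r)$, and $\rho(Q)=1/2$ when $r=2$. Hence
$$\varepsilon:=\frac{3/(r+2)-\rho(Q)}{1-\rho(Q)}\in\Big[\frac3{10r},\,1\Big].$$
Choose $I$ with probability $\varepsilon$, and $RQ$ otherwise. The mean quartic form is $3\|y\|^4/(r+2)$. It is rotation invariant, so it does not change when all the chosen matrices are multiplied on the left by $P$. $\square$

**Proposition 4.** *There is an absolute constant $C_1$ such that the following results hold for any $r\ge2$, with suprema taken over $f\in\mathcal F$:*

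*(a)* $\ \sqrt{r/2}\le\sup\omega(\partial f^{\rm mat}(0),\mathcal G_r)\le70\sqrt r$.

*(b)* $\ \pi^{-1}(\log(r/2)-1)\le\sup\omega(\partial f^{\rm mat}(0),\mathcal G_r^*)\le C_1(1+\log r)$.

*(c)* $\ r^2/9\le\sup\gamma(\partial f^{\rm mat}(0),\mathcal G_r^*)\le\sup\gamma(\partial f^{\rm mat}(0),\mathcal G_r)\le332\,r^2$.

*The lower bounds in (b) and (c) remain valid with $\mathcal G_r^*$ replaced by $B:=\partial f_{0,1}^{\rm mat}(0)$, the Clarke Jacobian at $0$ of the projection onto the semidefinite cone.*

*Proof.* Write $A=\partial f^{\rm mat}(0)$.

*Upper bounds in (a) and (b).* The set $\mathcal G_r-\mathcal G_r$ is the convex hull of the mappings $\Phi(P,\Omega)$ with $|\Omega_{ij}|\le1$. Pairing the rows of $\Omega$ with coordinate vectors in (R1) gives $\|\Omega\|_{\rm m}\le\sqrt r$. So Lemma 5 yields the bound in (a).

Any $g\in\mathcal F$ agrees near $0$ with a function of Lipschitz constant $2$. Take small $\lambda_i\in D_g$. Differentiate (R2) at the $2r\times2r$ matrix $\operatorname{diag}[\lambda_1,\dots,\lambda_r,\lambda_1,\dots,\lambda_r]$ in the directions $\left[\begin{smallmatrix}0&H\\H^T&0\end{smallmatrix}\right]$, and then pass to the limit. This gives $\|\Omega\|_{\rm m}\le2C_0(1+\log r)$ for all $\Omega\in L(g)$. So Lemma 5 yields the bound in (b) with $C_1=280C_0$.

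*Lower bounds in (a) and (b).* Let $f(\xi)=\frac12(\xi+\xi^2\sin(1/\xi))$ with $f(0)=0$, so that $f\in\mathcal F$. This function is known to be operator Lipschitz [9]; we need the following form of that fact. Direct calculation gives
$$2f[s,t]-1=s\sin\frac1s+t\sin\frac1t-\int_0^1\cos\Big(\frac\tau s+\frac{1-\tau}t\Big)\,d\tau,$$
where undefined terms are read as $0$ if $s=0$ or $t=0$. By the addition formula for the cosine, the integral is an inner product of a vector depending on $s$ and a vector depending on $t$, each of norm at most $1$. The other two terms tend to $0$. So (R1) gives $\|2\Omega-\mathbf 1\mathbf 1^T\|_{\rm m}\le1$ for $\Omega\in L(f)$. Consequently,
$$\|VH\|\le\|H\|\qquad\forall V\in A-A,\ H\in\mathcal S^r.\tag{5}$$

Let $W$ be a symmetric Hadamard matrix whose order $k$ is a power of $2$ in $(r/2,r]$, padded with zeros. Then $\Phi(I,W)\in\mathcal G_r-\mathcal G_r$, while $\|W\circ W\|=k$ and $\|W\|=\sqrt k$. Comparison with (5) proves the lower bound in (a).

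For (b) we use triangular truncation, as in the classical study of the absolute value [6]. Let $k=\lfloor r/2\rfloor$. Take eigenvalues $\tau^i$ and $-\tau^j$, $1\le i,j\le k$, with one more eigenvalue $\tau$ if $r$ is odd. As $\tau\downarrow0$, the quotient $f_{0,1}[\tau^i,-\tau^j]=\tau^i/(\tau^i+\tau^j)$ tends to $1$ for $i<j$ and to $0$ for $i>j$. Let $\Omega\in L(f_{0,1})$ be the limiting matrix. Since $0\in B$, we have $\Phi(I,\Omega)\in B-B$.

Let $H$ be the symmetric matrix whose block with rows $i$ and columns $j$ has entries $1/(j-i)$ for $i\ne j$, and whose remaining entries, apart from the transposed block, vanish. Hilbert's inequality gives $\|H\|\le\pi$. Testing the corresponding block of $\Omega\circ H$ on all-ones vectors gives
$$\|\Omega\circ H\|\ge\frac1k\sum_{j=1}^{k-1}\frac{k-j}j\ge\log(r/2)-1.$$
Comparison with (5) proves the lower bound in (b).

*Upper bound in (c).* Let $\theta=1/(2\kappa_*)$ and $\eta=\theta/(13r)$. By Lemmas 2 and 4, $\operatorname{conv}T(f)$ contains $z_0+[-\theta,\theta]^3$ for some $z_0=(b_0,a_0,b_0)$. Fix $P\in\mathcal O$ and $\Omega\in\mathcal S^r$ with $|\Omega_{ij}|\le1/2$. Put $\Omega'_{ij}:=\Omega_{ij}-\frac12(\Omega_{ii}+\Omega_{jj})$, so that $|\Omega'_{ij}|\le1$.

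Let $\delta$ be uniform on $\{\pm1\}^r$. On polynomials of degree at most $2$ in $\delta$, consider the linear functional that sends $\delta_i\delta_j$ to $-2\eta\Omega'_{ij}$ for $i<j$ and vanishes on lower-degree terms. By (R3), its norm with respect to $L^1$ is at most $18\eta\sqrt{r(r-1)/2}\le\theta$. The Hahn–Banach theorem therefore gives a function $\vartheta(\delta)$ with
$$|\vartheta|\le\theta,\qquad\mathbb E\,\vartheta=0,\qquad\mathbb E\,\vartheta\delta_i\delta_j=-2\eta\Omega'_{ij}\quad(i\ne j).$$
Also put $\chi(\delta):=\eta\sum_i\Omega_{ii}\delta_i$, so that $|\chi|\le\theta$.

With $S=\{i\mid\delta_i=-1\}$, the $(i,j)$ entry of $\Omega_S(z_0+(-\chi,\vartheta,\chi))$ is
$$\frac{b_0+a_0}2+\frac{b_0-a_0}2\,\delta_i\delta_j+\chi\,\frac{\delta_i+\delta_j}2+\vartheta\,\frac{1-\delta_i\delta_j}2.$$
The last two terms together have expectation $\eta\Omega_{ij}$. Taking expectations in (4), we get
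$$C_P+\eta\,\Phi(P,\Omega)\in A,\qquad C_P:=\tfrac12(b_0+a_0)\,\mathrm{Id}+\tfrac12(b_0-a_0)\Delta_P.$$
In particular, $C_Q\in A$ for every $Q\in\mathcal O$. By Lemma 6, there is a mapping $\bar C$, independent of $P$ and $\Omega$, with $\bar C+\varepsilon\eta\,\Phi(P,\Omega)\in A$. The convex hull of these mappings $\Phi(P,\Omega)$ is $\mathcal G_r-\frac12\mathrm{Id}$. Hence
$$\gamma(A,\mathcal G_r)\le\frac1{\varepsilon\eta}\le\frac{260}3\kappa_*r^2\le332\,r^2.$$

*Lower bound in (c).* Take $f=h$. Any matrix $[m(\lambda_i,\lambda_j)]$ is positive semidefinite, because it is block diagonal up to a permutation and
$$\min\{\varphi(s),\varphi(t)\}=\int_0^1 1_{\{\varphi(s)>\tau\}}1_{\{\varphi(t)>\tau\}}\,d\tau.$$
By Lemma 3, every $\Omega\in L(h)$ is therefore positive semidefinite, with trace at most $r$.

We detect this positivity by a real symmetric version of the Choi matrix [5]; a related question for quantum channels is studied in [15]. Let $E_{ij}=\frac12(e_ie_j^T+e_je_i^T)$, where the $e_i$ are the coordinate vectors. For $U\in\mathcal S^r$ and a linear mapping $V$ on $\mathcal S^r$, put
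$$\ell_U(V):=\sum_{i,j,k,l}U_{ij}U_{kl}\big(2\langle E_{ik},VE_{jl}\rangle-\langle E_{ij},VE_{kl}\rangle\big).$$
If $VH=ZHZ$ with $Z\in\mathcal S^r$, then $\langle E_{ij},VE_{kl}\rangle=\frac12(Z_{ik}Z_{jl}+Z_{il}Z_{jk})$, and so $\ell_U(V)=(\operatorname{tr}UZ)^2$. The mapping $\Phi(P,vv^T)$ has this form with $Z=P\operatorname{diag}[v]P^T$. By linearity in $\Omega$,
$$\ell_U(\Phi(P,\Omega))=y^T\Omega y,\qquad y_i=(P^TUP)_{ii}.\tag{6}$$
In particular, $\ell_U\ge0$ on $A$.

Suppose $C+\theta B\subseteq A$ with $\theta>0$. Since $0\in B$, we have $C\in A$. Let $k=\lfloor r/2\rfloor$ and $S=\{1,\dots,k\}$, and put
$$u=\frac{\mathbf 1_S}k-\frac{\mathbf 1_{S^c}}{r-k},\qquad\Omega_0=\Omega_S(0,1,1)=\mathbf 1\mathbf 1^T-\mathbf 1_S\mathbf 1_S^T.$$
Then $u^T\Omega_0u=-1$. Also $\Phi(Q,\Omega_0)\in B$ for every $Q\in\mathcal O$, by (4). With $U=Q\operatorname{diag}[u]Q^T$, positivity of $\ell_U$ at $C+\theta\,\Phi(Q,\Omega_0)$ gives $\ell_U(C)\ge\theta$.

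Now let $Q$ be uniformly distributed on $\mathcal O$. The traceless symmetric matrices form an irreducible representation of $\mathcal O$, of dimension $N=(r-1)(r+2)/2$. By Schur's lemma, the second moment of $U$ on this space is $\|u\|^2/N$ times the identity. So for each fixed $P$, the vector $y$ in (6) satisfies
$$\mathbb E\,yy^T=\frac{\|u\|^2}N\Big(I-\frac1r\mathbf 1\mathbf 1^T\Big).$$
Hence $\mathbb E\,\ell_U\le r\|u\|^2/N$ on $A$, and in particular at $C$. Finally, $\|u\|^2=r/(k(r-k))\le9/(2r)$ and $N\ge r^2/2$. We conclude that $\theta\le9/r^2$. $\square$

## 6. Applications to SOCCP

Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$, let $f$ be locally Lipschitz, and let $f^{\rm soc}$ act on each block. For a continuously differentiable mapping $F$, consider
$$H(x,y,\zeta):=\begin{pmatrix}x-f^{\rm soc}(x-y)\\F(x,y,\zeta)\end{pmatrix}.$$
When $f=\max\{0,\cdot\}$, the zeros of $H$ are the solutions of the SOCCP [8]. The set $\partial H(x,y,\zeta)$ is an affine image of the product of the Clarke Jacobians of the blocks. Let $\widehat\partial H(x,y,\zeta)$ be the set obtained by using the convex hull of (2) for each block on its axis, and the exact Jacobian for the other blocks.

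Blocks with $n_i=1$ lose nothing. Neither do blocks with $n_i=2$, since there $V(z;w)$ does not involve $a$ and every $M_{\mu,\nu}$ projects onto the whole $(p,q)$-square. A bound on $\omega$ is preserved by products and affine images. So Prop. 2 gives
$$\omega\big(\partial H(x,y,\zeta),\ \widehat\partial H(x,y,\zeta)\big)\le1+2\sqrt2$$
at every point, whatever the number and sizes of the blocks.

In particular, the diameter of $\widehat\partial H$ in any seminorm is at most $1+2\sqrt2$ times that of $\partial H$. One example is the seminorm $W\mapsto\|W_0^{-1}W\|$, where $W_0$ is a nonsingular matrix used in a Newton-type step. Prop. 4 shows that no bound independent of the order holds for semidefinite blocks.

## References

1. Aleksandrov, A.B., Peller, V.V.: Estimates of operator moduli of continuity. J. Funct. Anal. **261**, 2741–2796 (2011)
2. Bartl, D., Fabian, M.: Every compact convex subset of matrices is the Clarke Jacobian of some Lipschitzian mapping. Proc. Amer. Math. Soc. **149**, 4771–4779 (2021)
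3. Chen, J.-S., Chen, X., Tseng, P.: Analysis of nonsmooth vector-valued functions associated with second-order cones. Math. Program. **101**, 95–117 (2004)
4. Chen, X., Qi, H., Tseng, P.: Analysis of nonsmooth symmetric-matrix-valued functions with applications to semidefinite complementarity problems. SIAM J. Optim. **13**, 960–985 (2003)
5. Choi, M.-D.: Completely positive linear maps on complex matrices. Linear Algebra Appl. **10**, 285–290 (1975)
6. Davies, E.B.: Lipschitz continuity of functions of operators in the Schatten classes. J. London Math. Soc. **37**, 148–157 (1988)
7. Ding, C., Sun, D., Sun, J., Toh, K.-C.: Spectral operators of matrices: semismoothness and characterizations of the generalized Jacobian. SIAM J. Optim. **30**, 630–659 (2020)
8. Fukushima, M., Luo, Z.-Q., Tseng, P.: Smoothing functions for second-order-cone complementarity problems. SIAM J. Optim. **12**, 436–460 (2002)
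9. Kissin, E., Shulman, V.S.: On a problem of J. P. Williams. Proc. Amer. Math. Soc. **130**, 3605–3608 (2002)
10. Kong, L., Tunçel, L., Xiu, N.: Clarke generalized Jacobian of the projection onto symmetric cones. Set-Valued Var. Anal. **17**, 135–151 (2009)
11. Kong, L., Tunçel, L., Xiu, N.: Monotonicity of Löwner operators and its applications to symmetric cone complementarity problems. Math. Program. **133**, 327–336 (2012)
12. Malick, J., Sendov, H.S.: Clarke generalized Jacobian of the projection onto the cone of positive semidefinite matrices. Set-Valued Anal. **14**, 273–293 (2006)
13. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
14. Pisier, G.: Grothendieck's theorem, past and present. Bull. Amer. Math. Soc. **49**, 237–323 (2012)
15. Watrous, J.: Mixing doubly stochastic quantum channels with the completely depolarizing channel. Quantum Inf. Comput. **9**, 406–413 (2009)
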